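# A row-wise BIC for the sequential naïve Bayes model: finite-sample consistency and sharp selection thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential naïve Bayes model describes each music genre by a Markov chain. Ren, Wang and Wang showed that a BIC criterion finds the genre-dependent transitions when the pitch space is fixed and all transition probabilities are bounded away from zero. We propose a criterion that first selects rows of the transition matrix and then charges each transition according to its frequency. Its error probability is bounded in finite samples under two explicit signal conditions. The bound allows any number of pitches and classes, any order, and zero probabilities. In place of mixing, it needs only that the relevant rows be visited often enough. We then let the number $M$ of pitches grow, with the order and the number of classes fixed. For balanced classes and polynomially small transition probabilities, and under a mild bound on the sample size, neither signal condition can be relaxed by a constant factor. This holds for small as well as large expected counts. For large counts we obtain the minimax threshold in closed form. In first-order chains with $M^{o(1)}$ genre-dependent transitions of probability at least $1/M$, it is $\frac32\log M$ nats per transition, whereas rules that score transitions separately need $2\log M$.

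**Keywords and phrases:** BIC, Exact support recovery, Markov chain, Minimax lower bound, Selection consistency, Sequential naïve Bayes.

## 1. INTRODUCTION

A melody can be treated as a path of a Markov chain whose transition matrix depends on the genre. This is the sequential naïve Bayes (SNB) model of Ren, Wang and Wang [15]. With $M$ pitches there are $M^2$ transitions per genre, and only some of them separate the genres. Finding these transitions makes the classifier smaller and easier to interpret.

The main theorem of [15] states that a BIC criterion finds them with probability tending to one. There the model is fixed and every transition probability is bounded away from zero. In music, however, the pitch space is large and many transitions are rare or absent. It is therefore natural to ask how weak the differences may be, and whether BIC is the right rule.

Several lines of work are relevant. BIC and lighter penalties are known to be consistent for the order of a fixed Markov chain [7, 16]. For $p$ independent Gaussian observations with $s$ signals, exact selection requires an information of $(\sqrt{\log p}+\sqrt{\log s})^2$ per signal [5, 10]. The closest sharp result for categorical data is due to Gao [9], who obtained the same boundary for thresholding rules applied to independent chi-square statistics. For regression with both group and entry sparsity, Liu et al. [13] gave signal conditions that are necessary and sufficient up to constants. For two frequency tables, Donoho and Kipnis [8] found phase transitions at both high and low counts. Their problem is to detect a difference, not to locate it.

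These results do not settle the SNB problem. Its counts are dependent and may be small, and its null probabilities are unknown and unequal. Moreover, the rows sum to one. Hence a row that depends on the class does so in at least two entries, and this changes the threshold.

We propose a row-wise BIC criterion and prove three results about it.

* Theorem 2.1 bounds its error in finite samples, for chains of any order $d$, under an entry condition and a row condition. It also extends the consistency theorem of [15].
* Theorem 2.2 shows that no procedure can relax either condition by a constant factor. The order and the number of classes are fixed, and the transition probabilities in question are $o(1/\log M)$. Corollary 2.1 gives the matching upper bound under balance and mild growth conditions.
* Theorem 2.3 treats balanced classes and expected counts much larger than $\log M$. Suppose that $M^{\beta}$ transitions, each of probability at least $M^{-\tau}$, depend on the class, and that they lie in $M^{\rho}$ rows. The minimax information per transition is then
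$$\max\Big\{(\sqrt{\tau+\rho}+\sqrt\beta)^2,\ \tfrac12(\sqrt{d+2\tau}+\sqrt\rho)^2\Big\}\log M .$$
Our rule attains it without knowing $\rho$, $\beta$ or $\tau$. When $\rho=\beta<d$, the criterion of [15] misses it for every choice of penalty.

Section 2 presents the method and the theorems. Section 3 evaluates the thresholds in examples, and Section 4 discusses limitations. The proofs are in the appendices.

## 2. THE METHODOLOGY

### 2.1 Model and notations

Let $\mathcal X$ be a set of $M\ge2$ pitches. We observe $n$ independent pieces $(X_{i1},\dots,X_{iT_i})$ with labels $Y_i\in\{1,\dots,K\}$, where $K\geq 2$ and $T_i>d\ge1$. We condition on the labels and lengths. A piece of class $k$ is a Markov chain of order $d$ with an arbitrary initial law. It moves from the context $x\in\mathcal X^d$ to the pitch $y$ with probability $\omega_{xy,k}$. The model of [15] has $d=1$. Its beat sequence does not affect the selection of pitch pairs and is omitted.

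Call a pair $(x,y)$ *active* if $\omega_{xy,k}$ depends on $k$, and call a row $x$ active if it contains an active pair. Let $\mathcal C_0$ and $\mathcal R_0$ be the sets of active pairs and rows. Let $r\ge1$ and $s\ge2$ be upper bounds on $|\mathcal R_0|$ and $|\mathcal C_0|$. Put $\bar\omega_{xy}=\max_k\omega_{xy,k}$.

Class $k$ contains $N_k=\sum_{i:Y_i=k}(T_i-d)$ transitions. Of these, $V_{x,k}$ start from $x$, and $N_{xy,k}$ go from $x$ to $y$. Dropping the index $k$ means summing over it. Let $\widehat\omega_{xy,k}=N_{xy,k}/V_{x,k}$ and $\widehat\omega_{xy}=N_{xy}/V_x$, with $0/0=0$.

Write $D(a,\mu)=a\log(a/\mu)-a+\mu$, with $D(0,\mu)=\mu$ and $D(a,0)=\infty$ for $a>0$. The evidence that $(x,y)$ is active is
$$g_{xy}=\sum_kN_{xy,k}\log\frac{\widehat\omega_{xy,k}}{\widehat\omega_{xy}}=\min_{w\ge0}\sum_kD(N_{xy,k},V_{x,k}w).\tag{2.1}$$
By formulas (2.5) and (2.6) of [15], the criterion of that paper selects
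$$\widehat{\mathcal C}_\lambda=\{(x,y):g_{xy}>\lambda\}\quad\text{with }\lambda=(K/2)\log n .$$
More generally, an *entrywise rule* selects the pairs at which a fixed function of $(N_{xy,k},V_{x,k})_{k\le K}$ exceeds a threshold. We allow the threshold to depend on all the data and even on the true model.

### 2.2 A row-wise BIC criterion and its computation

Set
$$\ell=6+\log(M^{d+1}N),\qquad \gamma=10K\log\ell,\qquad q(t)=\min(M,1/t),$$
with $q(0)=M$. For a set $\mathcal C$ of pairs that meets $r(\mathcal C)$ rows, define
$$\mathrm{BIC}(\mathcal C)=-\sum_{(x,y)\in\mathcal C}S_{xy}+r(\mathcal C)\,d\log M,\qquad S_{xy}=g_{xy}-\log q(\widehat\omega_{xy})-2\gamma .$$
As in the extended BIC of [6], the penalty pays for locating the parameters. Here a row is paid for only once. Frequent transitions are cheaper, because a row can contain only a few of them.

The criterion separates over rows. Its smallest minimizer occupies the rows
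$$\widehat{\mathcal R}=\Big\{x:\sum_y(S_{xy})_+>d\log M\Big\}.$$
We prune this minimizer and report
$$\widehat{\mathcal C}=\big\{(x,y):x\in\widehat{\mathcal R},\ S_{xy}>\log|\widehat{\mathcal R}|\big\}.\tag{2.2}$$
Given the counts, this takes $O(KM^{d+1})$ operations. The idea of selecting families first and then adjusting for their number appears in [3]. Thresholding at two levels is also used in [13].

### 2.3 Selection consistency

When counts are small, one number does not describe the strength of a pair, so we use a function. Take visit numbers $\nu\in(0,\infty)^K$ with sum $\nu_+$, and probabilities $u\in[0,1]^K$. Let $w_\alpha=(\sum_k\nu_ku_k^\alpha/\nu_+)^{1/\alpha}$ be the weighted power mean. Define the *profile* and the *information* of $u$ by
$$\varphi_u(\alpha)=\alpha\,\nu_+(w_1-w_\alpha)\quad(0<\alpha<1),\qquad I_u=\sum_k\nu_ku_k\log(u_k/w_1).$$
The profile is the Chernoff–Hellinger function of [1], minimized over the unknown null probability. For $\lambda,L>0$ let
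$$\kappa(\varphi;\lambda,L)=\sup_{0<\alpha<1}\frac{\varphi(\alpha)}{(1-\alpha)\lambda+\alpha L}.$$
This quantity expresses Hoeffding's trade-off [12] between two error exponents $\lambda$ and $L$. It scales linearly with $\nu$.

Choose any nonrandom numbers $\nu_{x,k}>0$ and $b\ge0$, and consider the event
$$\mathcal E=\{V_{x,k}\ge\max(\nu_{x,k},\,bV_x)\text{ for all }x\in\mathcal R_0\text{ and all }k\}.$$
Taking $b=0$ imposes no balance between classes. Let $\varphi_{xy}$ and $I_{xy}$ be computed from $(\nu_{x,k})_k$ and $(\omega_{xy,k})_k$, and put $\lambda_{xy}=\log q(b\bar\omega_{xy})+3\gamma$. The procedure uses none of these quantities. We need two conditions.

**(S1)** Every $(x,y)\in\mathcal C_0$ satisfies $\kappa(\varphi_{xy};\ \log r+\lambda_{xy},\ \log s+\gamma)>1$.

**(S2)** Every $x\in\mathcal R_0$ has a nonempty set $A_x$, with $\{x\}\times A_x\subset\mathcal C_0$, such that
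$$\kappa\Big(\sum_{y\in A_x}\varphi_{xy};\ d\log M+\sum_{y\in A_x}\lambda_{xy},\ \log(2r)+|A_x|\gamma\Big)>1 .$$

**Theorem 2.1.** *Let $\delta=e^3\ell^{-K}$. The following hold for all $M,K,d$, all lengths and all transition probabilities.*

*(i) Under (S1) and (S2), $P(\widehat{\mathcal C}\ne\mathcal C_0)\le7\delta+P(\mathcal E^c)$.*

*(ii) If $\lambda\ge(d+1)\log M+\gamma$ and $\kappa(\varphi_{xy};\lambda,\log s+\gamma)>1$ for all active pairs, then $P(\widehat{\mathcal C}_\lambda\neq\mathcal C_0)\le2\delta+P(\mathcal E^c)$.*

The proof is in Appendix A. To compare with [15], take their fixed model with positive transition probabilities and lengths $3\le T_i\le n^{O(1)}$. By looking at the second pitch of each piece, we see that $P(\mathcal E)\to1$ with $b=0$ and $\nu_{x,k}$ of order $n$. Then $\varphi_{xy}(1/2)$ is of order $n$ on $\mathcal C_0$, while $\gamma=O(\log\log n)$. So part (ii) gives their consistency theorem. For fixed $M,K,d$, the signal conditions of part (i) hold as soon as $\min_{\mathcal C_0}\varphi_{xy}(1/2)/\log\log N\to\infty$.

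When $M$ grows, $\gamma$ can be removed from the conditions. Call an active pair *strong* if $\varphi_{xy}(1/2)\ge(d+2)\log M$, and write $q_{xy}=q(\bar\omega_{xy})$.

**Corollary 2.1.** *Fix $K$, $d$, an integer $j$, and $b,\varepsilon>0$. Let $M\to\infty$ with $\log\log N=o(\log M)$, $P(\mathcal E)\to1$ and $\nu_{x,k}\ge b\sum_{k'}\nu_{x,k'}$. Suppose that every active pair which is not strong satisfies $rq_{xy}\ge M^\varepsilon$ and*
$$\kappa\big(\varphi_{xy};\ \log(rq_{xy}),\ \log s\big)\ge1+\varepsilon.\tag{2.3}$$
*Suppose also that every active row without a strong pair has a set $A_x$ of at most $j$ active entries with*
$$\kappa\Big(\sum_{y\in A_x}\varphi_{xy};\ d\log M+\sum_{y\in A_x}\log q_{xy},\ \log(2r)\Big)\ge1+\varepsilon.\tag{2.4}$$
*Then $P(\widehat{\mathcal C}=\mathcal C_0)\to1$.*

### 2.4 Optimality of the criterion

We now show that the constant $1$ in (2.3) and (2.4) is exact for each form of signal separately.

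Fix $K$ and $d$, and let $M\to\infty$. The labels and lengths are arbitrary, provided that $\nu_k=N_k/M^d$ satisfies $\min_k\nu_k/\log M\to\infty$. A *shape* is a nonconstant vector $u\in[0,1]^K$, depending on $M$, with $\bar u=\max_ku_k=o(1/\log M)$. It may have zero coordinates. Profiles are computed at $(\nu_k)$. A pair has shape $u$ if $\omega_{xy,k}=u_k$ for all $k$.

**Theorem 2.2.** *In this setting, fix $\varepsilon\in(0,1)$ and let $1\le r\le M^d$. In each case below there is, for large $M$, a finite family $\mathcal F$ of models of the stated form such that*
$$\liminf_{M\to\infty}\ \inf_{\widetilde{\mathcal C}}\ \max_{\mathcal F}P(\widetilde{\mathcal C}\ne\mathcal C_0)>0.\tag{2.5}$$
*In each model, with probability at least $1-1/M$, we have $V_{x,k}=(1+o(1))\nu_k$ uniformly over active rows.*

*(a) Let $u$ be a shape with $3r\le s\le rq(\bar u)$ and*
$$\kappa\big(\varphi_u;\ \log(rq(\bar u)),\ \log s\big)\le1-\varepsilon .$$
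*The models have at most $r$ active rows and $s$ active pairs. Each active row has two strong pairs, and all other active pairs have shape $u$. The infimum is over all procedures.*

*(b) Fix $j\ge2$. Let $u^1,\dots,u^j$ be shapes such that $\sum_iu^i_k$ does not depend on $k$ and*
$$\kappa\Big(\sum_i\varphi_{u^i};\ d\log M+\sum_i\log q(\bar u^i),\ \log(2r)\Big)\le1-\varepsilon .$$
*The models have at most $r$ active rows, each with exactly $j$ active pairs, of shapes $u^1,\dots,u^j$. The infimum is over all procedures.*

*(c) Let $u$ be a shape, let $3\le s\le M^d$, and suppose that*
$$\kappa\big(\varphi_u;\ d\log M+\log q(\bar u),\ \log s\big)\le1-\varepsilon .$$
*The models are as in (a), with $r=\lfloor s/3\rfloor$. The infimum is over entrywise rules.*

*The limit in (2.5) equals $1$ if $s\to\infty$ in (a) and (c), and if $r\to\infty$ in (b).*

The proof is in Appendix B.

For large counts, the two conditions combine into one explicit constant. Keep $K$ and $d$ fixed, and fix $b>0$ and $\tau\in(0,1]$. Assume the following as $M\to\infty$.

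**(S3)** We have $\min_kN_k\ge2bN$ and $\log\log N=o(\log M)$. A sequence $B\to\infty$ satisfies $B\log M=o(N/M^{d+\tau})$. The integers $r=M^{\rho+o(1)}$ and $s=M^{\beta+o(1)}$ satisfy $1\le r\le M^d$ and $3r\le s\le rM^\tau/2$.

For $c>0$, let $\Theta(c)$ be the class of models with $|\mathcal R_0|\le r$ and $|\mathcal C_0|\le s$ for which some choice of $(\nu_{x,k})$ gives $P(\mathcal E)\ge1-1/M$ and, at every active pair,
$$\bar\omega_{xy}\ge M^{-\tau},\qquad\min_k\nu_{x,k}\omega_{xy,k}\ge B\log M,\qquad I_{xy}\ge c\log M .$$
Define
$$c^*=\max\Big\{(\sqrt{\tau+\rho}+\sqrt\beta)^2,\ \tfrac12(\sqrt{d+2\tau}+\sqrt\rho)^2\Big\},\qquad c^{\rm ent}=(\sqrt{d+\tau}+\sqrt\beta)^2 .$$

**Theorem 2.3.** *Assume (S3).*

*(i) If $c>c^*$, then $\sup_{\Theta(c)}P(\widehat{\mathcal C}\ne\mathcal C_0)\to0$.*

*(ii) If $c<c^*$, the minimax error probability over $\Theta(c)$ stays bounded away from zero. It tends to one if $r\to\infty$.*

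*(iii) If $\rho=\beta<d$, then $c^{\rm ent}>c^*$, and the conclusion of (ii) holds among entrywise rules for every $c<c^{\rm ent}$.*

The proof is in Appendix C. Part (iii) applies to $\widehat{\mathcal C}_\lambda$ with any penalty $\lambda$. For $\tau=1$, the constant $c^{\rm ent}$ is the boundary of [9] for $M^{d+1}$ statistics. The row-wise criterion therefore succeeds strictly below that boundary.

## 3. NUMERICAL ILLUSTRATIONS

### 3.1 Large counts

Table 1 evaluates the constants of Theorem 2.3. For $d=1$, finding the rows is the harder task when $\beta$ is below about $0.198$. Above that value, the harder task is finding the entries within the rows.

*Table 1. Required information per active pair, in units of $\log M$, for $\tau=1$ and $\rho=\beta$.*

| | $\beta=0$ | $\beta=0.1$ | $\beta=0.25$ | $\beta=0.5$ |
|---|---|---|---|---|
| $d=1$: $c^*$ | 1.50 | 2.10 | 2.62 | 3.73 |
| $d=1$: $c^{\rm ent}$ | 2.00 | 2.99 | 3.66 | 4.50 |
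| $d=2$: $c^*$ | 2.00 | 2.68 | 3.13 | 3.73 |
| $d=2$: $c^{\rm ent}$ | 3.00 | 4.20 | 4.98 | 5.95 |

### 3.2 Forbidden transitions

Let $d=1$, $K=2$ and $N_1=N_2$. In $r=M^{o(1)}$ rows, let the second genre replace one successor of probability $1/M$ by another. The shapes are $(1/M,0)$ and $(0,1/M)$, which the assumptions of [15] exclude. Suppose that, with probability tending to one, each genre visits each of these rows $(1+o(1))N/(2M)$ times.

With $\mu=N/(2M^2)$, both shapes have $\varphi(\alpha)=\alpha\mu(1-2^{1-1/\alpha})$ and $I=\mu\log2$. The left sides of (2.3) and (2.4) are asymptotic to $I/\log M$ and $2I/(3\log M)$. By Corollary 2.1 and Theorem 2.2(b), the critical sample size for this class of models is
$$N\sim3M^2\log_2M .$$

## 4. CONCLUDING REMARKS

We have replaced the fixed-model consistency theorem for SNB by a finite-sample bound, and we have identified regimes in which its signal conditions are sharp. Three limitations remain.

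First, the lower bounds need $K$ and $d$ fixed and probabilities of order $o(1/\log M)$. Second, they are worst-case statements over families with prescribed shapes. In particular, (2.3) is shown to be necessary for rows that also contain strong pairs, and a known row pattern may permit less. Third, $\gamma$ was chosen to keep the proof short. It is conservative for a piano keyboard, and we make no empirical claim about classification accuracy.

## APPENDIX A. PROOF OF THEOREM 2.1 AND COROLLARY 2.1

The function $D$ is jointly convex, lower semicontinuous and homogeneous of degree one. It satisfies
$$(\sqrt a-\sqrt\mu)^2\le D(a,\mu)\le(a-\mu)^2/\mu .$$

**Lemma A.1.** *For nonconstant $u$ and $0<\alpha<1$,*
$$\begin{aligned}\varphi_u(\alpha)&=\min_{a_k,w\ge0}\sum_k\{(1-\alpha)D(a_k,\nu_kw)+\alpha D(a_k,\nu_ku_k)\}\\&=\min_{w\ge0}\sum_k\nu_k\{\alpha u_k+(1-\alpha)w-u_k^\alpha w^{1-\alpha}\}.\end{aligned}\tag{A.1}$$
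*The minimum is attained at $w=w_\alpha$ and $a_k=\nu_ku_k^\alpha w_\alpha^{1-\alpha}$, and it is nondecreasing in each $\nu_k$. Moreover,*
$$\alpha(1-\alpha)(w_\alpha/\bar u)^{1-\alpha}I_u\le\varphi_u(\alpha)\le(1-\alpha)I_u\min\Big\{1,\frac{\alpha\bar u}{\min_ku_k}\Big\}.\tag{A.2}$$

*Proof.* Minimizing over $a_k$ and then over $w$, by differentiation, gives (A.1). The summands in its last line are nonnegative, which gives the monotonicity.

Note that $I_u=\min_w\sum_kD(\nu_ku_k,\nu_kw)$, with the minimum at $w_1$. Thus the choice $a_k=\nu_ku_k$ gives $\varphi_u(\alpha)\le(1-\alpha)I_u$. For the other bounds use, with $t=u_k/w$,
$$\alpha t+1-\alpha-t^\alpha=\alpha(1-\alpha)\int_1^t\frac{t-z}{z}z^{\alpha-1}dz,\qquad D(t,1)=\int_1^t\frac{t-z}zdz .$$
For $w=w_\alpha$ we have $z\le\bar u/w_\alpha$ on the range of integration, which gives the lower bound. For $w=w_1$ we have $z\ge\min_ku_k/\bar u$, which gives the remaining upper bound. ∎

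We use the standard representation of a Markov chain by independent sequences [4]. Attach to each $(x,k)$ an i.i.d. sequence with law $\omega_{x\cdot,k}$, called its *stack*. Whenever a piece of class $k$ leaves the context $x$, it uses the next unused term of that stack. Define
$$W_{xy}=\sum_kD(N_{xy,k},V_{x,k}\omega_{xy,k}).$$

**Lemma A.2.** *For every row $x$, every nonempty $A\subset\mathcal X$ and $0\le t\le|A|\ell$,*
$$P\Big(\sum_{y\in A}W_{xy}\ge t+|A|\gamma\Big)\le e^{-t}\delta^{|A|}.$$

*Proof.* We combine peeling over the number of visits, as in [11], with the reverse martingale method of [14]. We also use Theorem I.3 of Agrawal [2]. It states that if $\widehat P$ is the empirical law of $m$ independent draws from a law $P$ on $J$ points, then $E\exp\{\theta m\,\mathrm{KL}(\widehat P\|P)\}\le(1-\theta)^{-(J-1)}$ for $0\le\theta<1$.

Fix $k$, and let $n_y(m)$ count $y$ among the first $m$ terms of the stack of $(x,k)$. Put $U(m)=\sum_{y\in A}D(n_y(m),m\omega_{xy,k})$ and $\theta=1-1/\ell$. Merge the pitches outside $A$ into one point. Then $U(m)\le m\,\mathrm{KL}(\widehat P\|P)$, so $Ee^{\theta U(m)}\le\ell^{|A|}$.

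The empirical frequencies form a reverse martingale, and $U(m)/m$ is a convex function of them. Doob's inequality, applied to $\exp\{\theta m_0U(m)/m\}$, gives
$$P\Big(\max_{m_0\le m\le m_0/\theta}U(m)\ge z\Big)\le\ell^{|A|}e^{-\theta^2z}\qquad(z\ge 0).$$
At most $1+\ell\log N\le\ell^2$ such blocks cover $\{1,\dots,N\}$. Let $U_k^*=\max_{m\le N}U(m)$. Integrating the tail bound yields
$$Ee^{\theta^3U_k^*}\le1+\ell^{|A|+2}\frac{\theta}{1-\theta}\le\ell^{4|A|}.$$

The variables $U_k^*$ are independent, and $\sum_{y\in A}W_{xy}\le\sum_kU_k^*$. Since $\theta^3\ge1-3/\ell\ge1/2$, Markov's inequality bounds the required probability by
$$\ell^{4K|A|}\exp(-t+3|A|-|A|\gamma/2)=e^{-t}\delta^{|A|}.\qquad∎$$

**Proof of Theorem 2.1.** For part (i), we may assume $\delta\le1/7$. Since $\kappa$ is nonincreasing in $\lambda$ and $L$, we may also assume $r=|\mathcal R_0|$ and $s=|\mathcal C_0|$. If $\mathcal C_0$ is empty, only (E1) below is needed.

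*(Step 1. A good event.)* At an inactive pair, write $\omega_{xy}$ for the common probability and $q_{xy}=q(\omega_{xy})$. Over the inactive pairs of a row, $\sum_y1/q_{xy}\le\sum_y(1/M+\omega_{xy})\le2$. Consider the following events.

* (E1) $\sum_{y\in A}W_{xy}<d\log M+\sum_{y\in A}(\log q_{xy}+\gamma)$ for all $x\notin\mathcal R_0$ and all nonempty $A$.
* (E2) $W_{xy}<\log(rq_{xy})+\gamma$ for all inactive pairs in active rows.
* (E3) $W_{xy}<\log s+\gamma$ for all active pairs.
* (E4) $\sum_{y\in A_x}W_{xy}<\log(2r)+|A_x|\gamma$ for all $x\in\mathcal R_0$.

By Lemma A.2, (E1) fails with probability at most
$$\sum_{x\notin\mathcal R_0}M^{-d}\Big\{\prod_y(1+\delta/q_{xy})-1\Big\}\le e^{2\delta}-1\le3\delta .$$
The other three events fail with probabilities at most $2\delta$, $\delta$ and $\delta$. From now on, assume that all four hold and that $\mathcal E$ holds.

*(Step 2. Inactive pairs.)* Here $W_{xy}=g_{xy}+D(N_{xy},V_x\omega_{xy})$. We claim that
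$$\log q_{xy}-\log q(\widehat\omega_{xy})\le1+D(N_{xy},V_x\omega_{xy}).$$
This is trivial if $\widehat\omega_{xy}\le\omega_{xy}$. Otherwise $N_{xy}\ge1$. With $t=\widehat\omega_{xy}/\omega_{xy}$, the left side is at most $\log t$, while
$$D(N_{xy},V_x\omega_{xy})=N_{xy}(\log t-1+1/t)\ge\log t-1 .$$
The claim follows, and it gives $S_{xy}\le W_{xy}-\log q_{xy}-\gamma$. By (E1), $\widehat{\mathcal R}\subset\mathcal R_0$. By (E2), $S_{xy}<\log r$ at the inactive pairs of active rows.

*(Step 3. Active pairs.)* We first show that
$$(S_{xy})_+\ge g_{xy}-\lambda_{xy}.\tag{A.3}$$
If $N_{xy}=0$, then $g_{xy}=0$ and (A.3) holds. Otherwise let $\mu=\sum_kV_{x,k}\omega_{xy,k}\ge bV_x\bar\omega_{xy}$. By convexity, homogeneity and (E3),
$$(\sqrt{N_{xy}}-\sqrt\mu)^2\le D(N_{xy},\mu)\le W_{xy}\le\ell+\gamma .$$
Hence $\mu\le4(\ell+\gamma)N_{xy}\le e^\gamma N_{xy}$. Thus $\widehat\omega_{xy}\ge e^{-\gamma}b\bar\omega_{xy}$, and $\log q(\widehat\omega_{xy})\le\log q(b\bar\omega_{xy})+\gamma$. This proves (A.3).

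Next apply (A.1) with the visit numbers $V_{x,k}\ge\nu_{x,k}$ and with $a_k=N_{xy,k}$. Together with (2.1), this gives
$$(1-\alpha)g_{xy}+\alpha W_{xy}\ge\varphi_{xy}(\alpha)\quad\text{for all }\alpha\in(0,1).$$
Therefore, for any set of active pairs,
$$\kappa\Big(\sum\varphi_{xy};\lambda,L\Big)>1\ \text{ and }\ \sum W_{xy}\le L\quad\Longrightarrow\quad\sum g_{xy}>\lambda.\tag{A.4}$$
By (S2), (E4), (A.3) and (A.4), every active row belongs to $\widehat{\mathcal R}$. So $\widehat{\mathcal R}=\mathcal R_0$. In the same way, (S1) and (E3) give $S_{xy}>\log r$ at every active pair. With Step 2, this proves (i).

For (ii), note that $g_{xy}\le W_{xy}$ at inactive pairs. By Lemma A.2, none of them is selected, except with probability at most $\delta$. On $\mathcal E$ and (E3), all active pairs are selected by (A.4). ∎

**Proof of Corollary 2.1.** Here $\delta\to0$ and $\gamma=o(\log M)$. Taking $\alpha=1/2$ shows that, for large $M$, a strong pair satisfies (S1) and on its own satisfies (S2).

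In all other cases, let $(\varphi;\lambda,L)$ be the arguments in (2.3) or (2.4). The corresponding thresholds in (S1) or (S2) exceed $\lambda$ and $L$ by $O(\gamma)=o(\lambda)$. Suppose that one of these conditions fails along a subsequence. We may assume that $L/\lambda$ is either bounded away from zero or tends to zero.

In the first case, $\kappa$ changes by a factor $1+o(1)$, a contradiction. In the second case, let $I$ be the total information of the pairs involved. The upper bound in (A.2) gives $I\ge(1+\varepsilon)\lambda$. Since $w_\alpha\ge b^{1/\alpha}\bar u$, the lower bound gives
$$\varphi(\alpha)\ge\alpha b^{(1-\alpha)/\alpha}(1+\varepsilon)\,(1-\alpha)\lambda .$$
Fix $\alpha$ so close to $1$ that $\alpha b^{(1-\alpha)/\alpha}(1+\varepsilon)>1$. Then the condition holds for large $M$, again a contradiction. Theorem 2.1(i) now applies. ∎

## APPENDIX B. PROOF OF THEOREM 2.2

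We find a common component in the laws of active and inactive counts. We then reveal all but one signal to the statistician, a device familiar from community recovery [1]. In cases (a) and (c), set $j=1$ and $u^1=u$. In every case write $q_i=q(\bar u^i)$, so that $q_i\to\infty$. Let $\lambda$ and $L$ be the last two arguments of $\kappa$ in the hypothesis. Both are $O(\log M)$.

**Lemma B.1.** *There exist $w^i\in[0,\bar u^i]$ and $a_k^i\in[0,\nu_k\bar u^i]$ such that*
$$\sum_{i,k}D(a_k^i,\nu_kw^i)\le(1-\varepsilon)\lambda,\qquad\sum_{i,k}D(a_k^i,\nu_ku_k^i)\le(1-\varepsilon)L .$$

*Proof.* Let $\mathcal A\subset\mathbb R^2$ consist of the points $(p,p')$ that bound these two sums from above, for some $(a,w)$ in the stated compact box. This set is closed, convex and upward closed. Suppose it does not contain $(1-\varepsilon)(\lambda,L)$. Strict separation then gives $\alpha\in[0,1]$ with
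$$\inf_{\mathcal A}\{(1-\alpha)p+\alpha p'\}>(1-\varepsilon)\{(1-\alpha)\lambda+\alpha L\}.$$
For $\alpha=0$ the infimum is zero, by taking $a=w=0$. For $\alpha=1$ it is zero, by taking $a_k^i=\nu_ku_k^i$ and $w^i=\bar u^i$. So $0<\alpha<1$, and the infimum equals $\sum_i\varphi_{u^i}(\alpha)$ by Lemma A.1. This contradicts $\kappa\le1-\varepsilon$. ∎

**Lemma B.2.** *For each $a\ge0$ there is a law $Q_a$ on the nonnegative integers such that, for all $\mu\ge0$, $\zeta>0$ and $m$,*
$$P\{\mathrm{Poisson}(\mu)=m\}\ge\exp\{-(1+\zeta)D(a,\mu)-5-2/\zeta\}\,Q_a(m).$$

*Proof.* Let $Q_a$ be uniform on the nonnegative integers in $[a-2\sqrt a,a]$. There are at least $\max(1,\sqrt a)$ of them. For such $m$, the bound $m!\le e\max(1,\sqrt m)(m/e)^m$ shows that the Poisson probability is at least $e^{-1-D(m,\mu)}Q_a(m)$.

The cases $a=0$ and $\mu=0$ are now immediate. Otherwise,
$$D(m,\mu)=D(a,\mu)+D(m,a)+(a-m)\log(\mu/a),$$
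and $D(m,a)\le4$. The last term is nonpositive if $\mu\le a$. If $\mu>a$, then $D(a,\mu)\ge\frac a2\log^2(\mu/a)$. So the last term is at most $2\sqrt{2D(a,\mu)}\le\zeta D(a,\mu)+2/\zeta$. ∎

Below, the constants implied by $\asymp$, $\lesssim$ and $\gtrsim$ depend only on $K,d,j,\varepsilon$.

*(Step 1. The family.)* Choose disjoint sets of pitches $\mathcal X_0,\mathcal X_1,\dots,\mathcal X_j,\{z_1,z_2\}$ with $|\mathcal X_0|=\lfloor M/4\rfloor$ and $|\mathcal X_i|=\lfloor q_i/(8j)\rfloor$. Let $\mathcal R=\mathcal X_0^d$, so that $|\mathcal R|\asymp M^d$. A *cell* is a pair in $\mathcal R\times\mathcal X_i$ with $i\geq1$. A *signal* is a tuple $(x,y_1,\dots,y_j)\in\mathcal R\times\mathcal X_1\times\dots\times\mathcal X_j$, and its cells are the pairs $(x,y_i)$.

A *configuration* is a set of $m$ signals, chosen as follows. Some rows are also *flagged*.

* In (a), flag a fixed set of $r'=\min(r,|\mathcal R|)$ rows of $\mathcal R$. Choose $m=\min(\lfloor s/3\rfloor,\lfloor r'|\mathcal X_1|/2\rfloor)\asymp s$ cells in these rows.
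* In (b), choose $m=\min(r,\lfloor|\mathcal R|/2\rfloor)\asymp r$ signals in distinct rows. Flag no row.
* In (c), choose any $m=\lfloor s/3\rfloor$ cells, and flag the rows that contain them.

Each configuration defines one model of $\mathcal F$. The initial law is uniform on $\mathcal X^d$, and the rows outside $\mathcal R$ are uniform. In class $k$, a row $x\in\mathcal R$ assigns

* probability $1/M$ to each pitch of $\mathcal X_0$;
* probability $u_k^i$ to $y\in\mathcal X_i$ if $(x,y)$ belongs to a chosen signal, and $w^i$ otherwise (a *null* cell);
* probability $3/8$ to $z_1$ if $x$ is flagged and $k=1$, and $1/8$ otherwise;
* all remaining mass to $z_2$.

The cells of a row have total mass at most $1/8$, so $z_2$ receives at least $1/4$. In a flagged row, classes 1 and 2 differ by at least $1/8$ at both $z_1$ and $z_2$. By (A.1), these two pairs have $\varphi(1/2)\gtrsim\min_k\nu_k$, so they are strong. In an unflagged row, both pairs are inactive. In case (b) this uses the assumption on $\sum_iu_k^i$. Hence the models have the stated form, and $\mathcal C_0$ determines the configuration.

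In case (c) we make one reduction. If an entrywise rule succeeds, the configuration consists of the $m$ cells with the largest scores. This estimator of the configuration uses only the cell counts and the visits to $\mathcal R$. Their joint law does not depend on the flags, because merging $z_1$ and $z_2$ gives the same chain with or without flags. So in (c) we may remove all flags and bound the success probability of an arbitrary estimator of the configuration.

In all three cases, we give the configuration the uniform prior.

*(Step 2. Reduction to Poisson counts.)* Every pitch of $\mathcal X_0$ has probability $1/M$ after every context. Hence a piece becomes an i.i.d. sequence when the pitches outside $\mathcal X_0$ are merged. For $x\in\mathcal R$, the count $V_{x,k}$ therefore has mean $\nu_k$. Splitting positions modulo $d$ writes it as a total of $d$ sums of independent indicators. Bernstein's inequality gives, for $0<\eta\le1$,
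$$P(|V_{x,k}-\nu_k|>\eta\nu_k)\le2d\exp\{-\eta^2\nu_k/(3d^2)\}.$$
Choose $\eta\to0$ with $\eta^2\min_k\nu_k/\log M\to\infty$. A union bound proves the assertion about visits.

For each $x\in\mathcal R$ and $k$, reveal an initial segment of the stack, of independent $\mathrm{Poisson}((1+2\eta)\nu_k)$ length. With probability $1-o(1)$, uniformly in the configuration, all these lengths exceed $V_{x,k}$. The pieces can then be generated from the segments, since the initial law and the other rows are known.

The counts in the segments are sufficient statistics. They are independent Poisson variables with means $(1+2\eta)\nu_k\omega_{xy,k}$. It is thus enough to prove the lower bound for these counts.

*(Step 3. Marks.)* Take $a^i,w^i$ from Lemma B.1 and $\zeta=\varepsilon/2$. Put
$$p_i=(1+\zeta)(1+2\eta)\sum_kD(a_k^i,\nu_kw^i),\qquad p_i'=(1+\zeta)(1+2\eta)\sum_kD(a_k^i,\nu_ku_k^i).$$
For large $M$,
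$$\sum_ip_i\le(1-\varepsilon/2)\lambda,\qquad\sum_ip_i'\le(1-\varepsilon/2)L.\tag{B.1}$$
Let $Q^i=\bigotimes_kQ_{(1+2\eta)a_k^i}$ and $c_0=e^{-K(5+2/\zeta)}$. Consider the vector of $K$ counts at a cell of $\mathcal R\times\mathcal X_i$. By Lemma B.2, its law dominates $c_0e^{-p_i}Q^i$ at a null cell and $c_0e^{-p_i'}Q^i$ at a signal cell.

We may therefore generate the counts as follows. Mark the cells independently, with probability $c_0e^{-p_i}$ for null cells and $c_0e^{-p_i'}$ for signal cells. Draw the counts of a marked cell from $Q^i$. Draw those of an unmarked cell from the appropriate residual law.

Call a signal marked if all its cells are marked. Let $F$ be the event that the configuration contains a marked signal. By (B.1),
$$P(F^c)\le\exp\big(-mc_0^je^{-\sum_ip_i'}\big)\le\exp(-c_1m^{\varepsilon/2})\tag{B.2}$$
for some constant $c_1>0$.

*(Step 4. One hidden signal.)* On $F$, choose a marked signal $\sigma$ of the configuration uniformly at random. Let $\mathcal G$ consist of the other $m-1$ signals, all marks and all cell counts. Let $\mathcal J$ be the set of marked signals that complete the $m-1$ revealed ones to a configuration.

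Given $\mathcal G$, the signal $\sigma$ is uniform on $\mathcal J$. To see this, compare the joint probabilities of $(\sigma,\mathcal G)$ for different candidates. The prior and the probability of being chosen are the same for all of them. Changing the cells of a candidate from null cells to signal cells multiplies the probability of the marks by $\prod_ie^{p_i-p_i'}$, which is also the same for all. Finally, the law of a marked cell's counts does not depend on whether the cell is null.

Among the remaining counts, only those at $z_2$ have a law that depends on $\sigma$. Compare this law with the reference law obtained by deleting $\sigma$, which is determined by $\mathcal G$. They differ in one row only, and both means are at least $\nu_k/4$. So their Kullback–Leibler divergence is at most a constant times
$$\sum_{i,k}\nu_k(u_k^i-w^i)^2\le4\sum_i\bar u^i\sum_k\big(\sqrt{\nu_ku_k^i}-\sqrt{\nu_kw^i}\big)^2\le8\sum_i\bar u^i(p_i+p_i')=o(1).$$
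The second inequality uses $D(a,\mu)\ge(\sqrt a-\sqrt\mu)^2$ with $a=a_k^i$. The last step uses (B.1) and $\bar u^i\log M\to0$.

By Pinsker's inequality, the laws for all candidates are within $o(1)$ of the reference law in total variation. Hence, on $F$, every estimator satisfies
$$P(\text{success}\mid\mathcal G)\le1/|\mathcal J|+o(1),\tag{B.3}$$
with a uniform $o(1)$.

*(Step 5. There are many candidates.)* Given the configuration, the marks of the null cells are independent of $F$ and $\sigma$. We show that $|\mathcal J|$ is at least a binomial variable whose mean tends to infinity.

In (a), every marked null cell in a flagged row is a candidate. In (c), every marked null cell is a candidate. In both cases the number of eligible null cells is $\gtrsim e^\lambda$. By (B.1), the mean number of marked ones is $\gtrsim e^{\varepsilon\lambda/2}\to\infty$.

In (b), put $\xi_i=p_i-(1-\varepsilon/2)\log q_i$. Then $\sum_i\xi_i\le(1-\varepsilon/2)d\log M$ by (B.1). There are two possibilities.

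* Some $\xi_i\le0$. The number of marked null cells with pitch in $\mathcal X_i$ in the row of $\sigma$ then has mean $\gtrsim q_ie^{-p_i}\ge q_i^{\varepsilon/2}\to\infty$. Each of them can replace the $i$th cell of $\sigma$.
* All $\xi_i>0$. A row without a signal then has a marked cell with pitch in $\mathcal X_i$ with probability $\gtrsim\min(1,q_ie^{-p_i})\ge e^{-\xi_i}$, independently over $i$. There are at least $|\mathcal R|/2$ such rows. The number of them that contain a candidate thus has mean $\gtrsim M^de^{-\sum_i\xi_i}\ge M^{d\varepsilon/2}\to\infty$.

So $|\mathcal J|\to\infty$ in probability on $F$. By (B.2) and (B.3), the Bayes success probability is at most $\exp(-c_1m^{\varepsilon/2})+o(1)$. This is bounded away from one, and it tends to zero if $m\to\infty$. ∎

## APPENDIX C. PROOF OF THEOREM 2.3

We use the identity
$$\inf_{0<\alpha<1}\frac{(1-\alpha)\lambda+\alpha L}{\alpha(1-\alpha)}=(\sqrt\lambda+\sqrt L)^2\qquad(\lambda,L\ge0).\tag{C.1}$$

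*(Part (i).)* We first show that, for each fixed $\alpha\in(0,1)$,
$$\varphi_{xy}(\alpha)\ge(1-o(1))\,\alpha(1-\alpha)\,c\log M,\tag{C.2}$$
uniformly over $\Theta(c)$ and over active pairs. Fix $\zeta>0$. If $\bar\omega_{xy}\le(1+\zeta)w_\alpha$, then (A.2) gives $\varphi_{xy}(\alpha)\ge\alpha(1-\alpha)c\log M/(1+\zeta)$.

Otherwise, in the last line of (A.1) at $w=w_\alpha$, keep only a term with $\omega_{xy,k}=\bar\omega_{xy}$. It equals $\nu_{x,k}\bar\omega_{xy}\,\psi(\bar\omega_{xy}/w_\alpha)$, where
$$\psi(t)=\alpha+(1-\alpha)/t-t^{\alpha-1}$$
is positive and increasing for $t>1$. This term is at least $\psi(1+\zeta)B\log M$. Since $B\to\infty$ and $\zeta$ is arbitrary, (C.2) follows.

On $\Theta(c)$ we have $\gamma=o(\log M)$ and $\lambda_{xy}\le(\tau+o(1))\log M$. Because $c>c^*$, (C.1) provides fixed $\alpha,\alpha'\in(0,1)$ with
$$\alpha(1-\alpha)c>(1-\alpha)(\tau+\rho)+\alpha\beta,\qquad2\alpha'(1-\alpha')c>(1-\alpha')(d+2\tau)+\alpha'\rho .$$
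The first inequality and (C.2) give (S1) for large $M$. Every active row contains at least two active pairs, since its probabilities sum to one in each class. Taking two of them as $A_x$, the second inequality gives (S2). Theorem 2.1(i) then bounds the error by $7\delta+1/M\to0$.

*(Part (ii).)* Choose $c'\in(c,c^*)$ and let $\nu_k=N_k/M^d$. Define two shapes by
$$u_1=(1+h)M^{-\tau},\qquad v_1=(1-h)M^{-\tau},\qquad u_k=v_k=M^{-\tau}\quad(k\ge2).$$
As $h\to0$, a Taylor expansion shows that both $I_u$ and $I_v$ equal
$$(1+O(h))\,\frac{h^2M^{-\tau}}2\cdot\frac{\nu_1(\nu_+-\nu_1)}{\nu_+}.$$
By (S3), this is of order $h^2N/M^{d+\tau}$, and $N/M^{d+\tau}\gg\log M$. So we can choose $h\to0$ with $I_u\sim I_v\sim c'\log M$. By (A.2), both profiles are at most $(1+o(1))\alpha(1-\alpha)c'\log M$, uniformly in $\alpha$. Also, $q(\bar u)$ and $q(\bar v)$ lie in $[M^\tau/2,M^\tau]$.

If $c'<(\sqrt{\tau+\rho}+\sqrt\beta)^2$, then (C.1) shows that Theorem 2.2(a) applies to $u$. Otherwise $2c'<(\sqrt{d+2\tau}+\sqrt\rho)^2$, and Theorem 2.2(b) applies to $(u,v)$.

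It remains to check that these families lie in $\Theta(c)$. They have at most $r$ active rows and $s$ active pairs. Take $\nu_{x,k}=(1-\eta)\nu_k$, with $\eta$ from Step 2 of Appendix B. That step and $N_k\ge2bN$ give $P(\mathcal E)\ge1-1/M$. The pairs of shape $u$ or $v$ satisfy the three inequalities defining $\Theta(c)$, by (S3) and $c'>c$. The pairs at $z_1$ and $z_2$ in flagged rows have probabilities at least $1/8$ and information $I\ge2\varphi(1/2)\gtrsim\min_k\nu_k$. So they satisfy these inequalities as well.

*(Part (iii).)* Let $\rho=\beta<d$. Then $\sqrt{d+\tau}>\sqrt{\tau+\rho}$ and $\sqrt{d+\tau}>\sqrt{d/2+\tau}$, so $c^{\rm ent}>c^*$. Given $c<c^{\rm ent}$, construct $u$ as above with $c'\in(c,c^{\rm ent})$. For large $M$ we have $3r\le M^d$, and $\log(3r)=(\beta+o(1))\log M$. By (C.1), Theorem 2.2(c) applies with $3r$ in place of $s$. Its family lies in $\Theta(c)$ by the same check as in part (ii). ∎

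## REFERENCES

[1] Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In *56th IEEE Symposium on Foundations of Computer Science*, pages 670–688.

[2] Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66(10):6297–6302.

[3] Benjamini, Y. and Bogomolov, M. (2014). Selective inference on multiple families of hypotheses. *Journal of the Royal Statistical Society Series B*, 76(1):297–318.

[4] Billingsley, P. (1961). Statistical methods in Markov chains. *Annals of Mathematical Statistics*, 32(1):12–40.

[5] Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Annals of Statistics*, 46(5):1837–1875.

[6] Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika*, 95(3):759–771.

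[7] Csiszár, I. and Shields, P. C. (2000). The consistency of the BIC Markov order estimator. *Annals of Statistics*, 28(6):1601–1619.

[8] Donoho, D. L. and Kipnis, A. (2022). Higher criticism to compare two large frequency tables, with sensitivity to possible rare and weak differences. *Annals of Statistics*, 50(3):1447–1472.

[9] Gao, Z. (2019). Five shades of grey: Phase transitions in high-dimensional multiple testing. arXiv:1910.05701.

[10] Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli*, 26(4):2605–2638.

[11] Garivier, A. and Leonardi, F. (2011). Context tree selection: A unifying view. *Stochastic Processes and their Applications*, 121(11):2488–2506.

[12] Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Annals of Mathematical Statistics*, 36(2):369–401.

[13] Liu, S., Li, Z., Zhang, Y., and Yin, J. (2025). Exact recovery in the double sparse model: Sufficient and necessary signal conditions. arXiv:2501.04551.

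[14] Manole, T. and Ramdas, A. (2023). Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Transactions on Information Theory*, 69(7):4641–4658.

[15] Ren, T., Wang, F., and Wang, H. (2020). A sequential naïve Bayes method for music genre classification based on transitional information from pitch and beat. *Statistics and Its Interface*, 13:361–371.

[16] van Handel, R. (2011). On the minimal penalty for Markov order estimation. *Probability Theory and Related Fields*, 150:709–738.
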